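\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Input-to-State Safe Backstepping without Virtual Controllers:\\
Robust Safety from Pointwise Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backstepping produces control barrier functions (CBFs) for cascades with unmatched disturbances, provided that the top layer has a smooth safe virtual controller and the bottom layer is fully actuated. This paper removes the first requirement and weakens the second, for bottom layers with unconstrained inputs. Of the top layer we ask only that, at each of its states, some bottom state satisfies the strict barrier inequality. If the bottom layer is fully actuated and evolves on the interior of a compact connected manifold of zero Euler characteristic, this yields an optimal decay input-to-state safe CBF. It has the original disturbance gain and is arbitrarily close to the top-layer constraint function on any prescribed compact set of bottom states. With one extra angular state in the controller, the Euler characteristic may be arbitrary and the Lie algebra rank condition replaces full actuation. Without that state, the topological condition is sharp. We also treat cascades of any depth that mix strict-feedback, dual relative degree, and non-affine layers under a convex hull condition. A unicycle and a quadrotor with nonnegative thrust illustrate the results.
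\end{abstract}

\section{Introduction}

A control barrier function (CBF) \cite{Ames17} reduces the design of a safe controller to an inequality that is affine in the input. Input-to-state safe (ISSf) CBFs \cite{Kolathaya19} also bound the constraint violation that a disturbance can cause. The difficulty lies in finding such a function, especially when the input reaches the constrained states only through other states and the disturbance is unmatched.

Backstepping \cite{Taylor22} addresses this problem for cascades. Cohen, Ong, and Ames \cite{COA26} combined it with optimal decay (OD) CBFs \cite{Zeng21,Ong25} to construct OD-ISSf-CBFs for strict-feedback systems \cite[Thm.~2]{COA26} and dual relative degree (DRD) systems \cite[Thm.~3]{COA26}. Both theorems penalize the distance from the bottom state to a desired value. That value must depend smoothly on the top state, and the bottom input matrix must have full row rank. Cascades that mix the two structures are left there to future work.

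Related constructions also rely on a reference for the lower layers to follow. The DRD-CBFs of \cite{Bahati25} and the layered certificate for reduced-order models in \cite{Ames26} use a tracking Lyapunov function. Activated backstepping \cite{Gacsi25} and backstepping on manifolds \cite{deSa25} start from a smooth virtual controller. The recent construction for quadrotor-like systems in \cite{deSa26b} assumes a fully actuated attitude, and a virtual force that stays nonzero and inside the domain of a smooth force-to-attitude map. A smooth reference can fail to exist in simple problems, such as confining a unicycle to a disc (Sec.~\ref{sec:examples}). Topology can even rule out the CBF itself \cite{Kvalheim22,deSa26a}.

For stabilization, comparable obstacles have been overcome by periodic feedback, both for driftless systems \cite{Coron92} and for disturbed non-affine triangular systems \cite{Dashkovskiy10}, and by auxiliary angles whose rates serve as inputs \cite{Morin03}. We borrow from these works, but our goal is different: to keep a given constraint function, and its disturbance gain, essentially unchanged.

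In this paper, we give up the desired bottom state altogether. We construct a control direction whose orbits all \emph{visit} states at which the barrier inequality can be met. An arbitrarily small correction of the candidate function then makes the inequality solvable everywhere. The favorable bottom states need not admit a continuous selection, and they may enter the top layer nonlinearly.

Our contributions are as follows. The existence results assume unconstrained bottom-layer inputs, as does \cite{COA26}.
i) For fully actuated bottom layers on the interior of a compact connected manifold of zero Euler characteristic, such as $\Sone$ or $SO(3)$, pointwise feasibility yields an OD-ISSf-CBF (Theorem~\ref{thm:static}). This covers $\R^n$, $n\ge2$, after an affine subspace of codimension two is deleted.
ii) With one auxiliary angle, pointwise feasibility and the Lie algebra rank condition suffice, on $\R^n$ and on the interior of any compact connected manifold (Theorem~\ref{thm:dynamic}). These hypotheses are strictly weaker than those of \cite[Thms.~2, 3]{COA26}.
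iii) The results extend to mixed cascades of any depth whose couplings satisfy a convex hull condition (Theorem~\ref{thm:multi}).
iv) The Euler characteristic condition is necessary for i) to hold for all top layers. In the compact case we also prove converses for the controllability and feasibility hypotheses (Theorem~\ref{thm:necessity}).

\section{Background}

\noindent\textbf{Optimal Decay ISSf-CBFs:}
On a smooth manifold $\Xc$, consider the system:
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+w(x)d,\qquad u\in\Uc,
\end{equation}
where $f,g,w$ are smooth, $\Uc\subseteq\R^m$ is nonempty and convex, and $d$ is a piecewise continuous disturbance. Throughout, we fix constants $\theta,\varepsilon>0$ and a continuous, strictly increasing $\alpha:\R\to\R$ with $\alpha(0)=0$. No construction below changes them. For $h\in C^1(\Xc)$, put:
\begin{equation*}
\rho_h(x,u)=L_fh(x)+L_gh(x)u+\theta\alpha(h(x))-\tfrac1\varepsilon\|L_wh(x)\|^2 .
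\end{equation*}

\begin{definition}\label{def:cbf}
The function $h$ is \emph{feasible} at $x$ if $h(x)>0$, or if $\rho_h(x,u)>0$ for some $u\in\Uc$. It is an \emph{OD-ISSf-CBF} on $\Xc$ if it is feasible at every point.
\end{definition}

For $\Uc=\R^m$ this is the condition of \cite[Def.~4]{COA26} on the domain $\Xc$. Indeed, the supremum taken there over decay rates $\omega\ge\theta$ is infinite if $h(x)>0$ and is attained at $\omega=\theta$ otherwise. Feasibility depends only on the triple $(x,h(x),dh(x))$, and \emph{the feasible triples form an open set}. The following consequence is standard, cf. \cite{Kolathaya19} and \cite[Thm.~1]{COA26}.

\begin{proposition}\label{prop:issf}
If $h$ is an OD-ISSf-CBF, there is a smooth $k:\Xc\to\Uc$ with $\rho_h(x,k(x))>0$ wherever $h(x)\le0$. If $\|d\|_\infty\le\delta$ and $\gamma\ge0$ satisfies $\theta\alpha(-\gamma)\le-\varepsilon\delta^2/4$, then every closed-loop solution satisfies, for as long as it exists:
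\begin{equation}\label{eq:issf}
h(x(t))\ge\min\{h(x(0)),-\gamma\}.
\end{equation}
\end{proposition}
\begin{proof}
Near each point of $\{h\le0\}$, some constant input gives $\rho_h>0$. On $\{h>0\}$ take any constant input. Since $\rho_h$ is affine in $u$ and $\Uc$ is convex, a partition of unity combines these inputs into $k$. Where $h\le-\gamma$, completing the square gives $\dot h\ge-\theta\alpha(h)-\varepsilon\delta^2/4\ge0$, which implies \eqref{eq:issf}.
\end{proof}

The bound \eqref{eq:issf} holds equally for any locally Lipschitz controller enforcing $\rho_h\ge0$ on $\{h\le0\}$. If the superlevel sets of $h$ are compact, it shows that solutions exist for all $t\ge0$.

\smallskip
\noindent\textbf{ISSf Backstepping:}
We study cascades of the form:
\begin{equation}\label{eq:cascade}
\begin{aligned}
\dot z&=f_z(z,\eta)+g_z(z,\eta)u_z+w_z(z,\eta)d,\\
\dot\eta&=f_\eta(z,\eta)+g_\eta(z,\eta)u_\eta+w_\eta(z,\eta)d .
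\end{aligned}
\end{equation}
The top state $z$ lies in a manifold $Z$, and the bottom state $\eta$ lies in a connected manifold $M$ of dimension $n\ge1$. The input $u_\eta\in\R^{m_2}$ is unconstrained. The input $u_z$ lies in a nonempty convex set $\Uc_z$, which may be a single point. The constraint is $h_z(z)\ge0$, where $h_z\in C^1(Z)$ is also regarded as a function on $Z\times M$.

In \cite{COA26}, $M=\R^n$, the matrix $g_\eta$ has full row rank, and the OD-ISSf-CBF is:
\begin{equation}\label{eq:old}
h_z(z)-\tfrac1{2\mu}\|\eta-\eta_*(z)\|^2,\qquad\mu>0 .
\end{equation}
For strict-feedback systems, $\eta_*$ is a smooth safe virtual controller. For DRD systems, the top layer is driven by $v=\psi(\eta)u_z$, with $\psi$ of full column rank. There $\eta_*=\eta_d\circ k_v$, where $k_v$ is a smooth safe controller for $v$. The smooth \emph{alignment map} $\eta_d$, whose existence is \cite[Assumption~1]{COA26}, puts $k_v(z)$ in the range of $\psi(\eta_*(z))$. In both cases, $h_z$ is feasible at $(z,\eta_*(z))$ for every $z$.

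\smallskip
\noindent\textbf{Geometric Tools:}
We say that $M$ has \emph{finite type} if it is diffeomorphic to the interior of a compact connected manifold $\bar M$ with possibly empty boundary. Examples are $\R^n$ and all compact connected manifolds. We write $\chi$ for the Euler characteristic. Full row rank of $g_\eta$ means that its columns span $T_\eta M$. The \emph{Lie algebra rank condition} (LARC) holds at $(z,\eta)$ if the columns of $g_\eta(z,\cdot)$ and their iterated Lie brackets span $T_\eta M$. A \emph{reachable set} at $z$ consists of the points reached from one initial point by $\dot\eta=g_\eta(z,\eta)u_\eta$, with $z$ frozen and $u_\eta$ piecewise constant. We use three classical facts.

(G1) If a compact manifold carries a nowhere vanishing vector field that points outward along the boundary, then $\chi=0$. For connected manifolds the converse holds \cite{Hopf27,Milnor65}.

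(G2) In a connected manifold, a compactly supported smooth isotopy carries any given point to any other \cite[\S4]{Milnor65}.

(G3) If the LARC holds on $\{z\}\times M$, every reachable set at $z$ equals $M$ (Rashevskii--Chow, \cite[Ch.~5]{Agrachev04}).

\section{Repairing Optimal Decay ISSf-CBF Candidates}

This section shows how to correct a candidate that is feasible on only part of the state space.

\begin{definition}
A \emph{free direction} of \eqref{eq:sys} is a vector field $X=g\kappa$, where $\kappa:\Xc\to\R^m$ is smooth and $\Uc+\R\kappa(x)=\Uc$ for all $x$.
\end{definition}

If $X$ is free and $L_Xh(x)\ne0$, then $\rho_h(x,\cdot)$ is unbounded above on $\Uc$, so $h$ is feasible at $x$. The next lemma arranges this wherever it is needed. It integrates along orbits, in the spirit of Sullivan's transversality criterion \cite{Sullivan76} and the strictification of Lyapunov functions \cite{Malisoff09}. A forward orbit includes its initial point.

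\begin{lemma}\label{lem:repair}
Let $h_0\in C^1(\Xc)$ and let $X$ be a free direction with $L_Xh_0\le0$. Suppose that every forward orbit of $X$ contains a point at which $h_0$ is feasible. Then, for every continuous $e:\Xc\to(0,\infty)$, there is a smooth $U$ with $0\le U\le e$ such that $h_0-U$ is an OD-ISSf-CBF on $\Xc$.
\end{lemma}

\begin{proof}
Fix a complete Riemannian metric. After dividing $X$ by $1+\|X\|^2$, we may assume that its flow $\varphi_t$ is complete. Let $G$ be the open set on which $h_0$ is feasible.

We first find a closed set $C\subseteq G$ whose interior meets every forward orbit. Take compact sets $K_j\subseteq\Int K_{j+1}$ exhausting $\Xc$, with $K_0=\emptyset$. We choose compact sets $C_j\subseteq G\setminus K_{j-1}$ such that $K_j\subseteq A_j$, where $A_j$ is the open set of points whose forward orbit meets $\Int(C_1\cup\dots\cup C_j)$, and $A_0=\emptyset$. Suppose that $K_{j-1}\subseteq A_{j-1}$. The forward orbit of a point of $K_j\setminus A_{j-1}$ then avoids $K_{j-1}$, so it meets the open set $G\setminus K_{j-1}$. Take a compact neighborhood of the meeting point in that set. All nearby orbits meet its interior. Since $K_j\setminus A_{j-1}$ is compact, finitely many such neighborhoods suffice, and their union is $C_j$. The family $\{C_j\}$ is locally finite, so $C=\bigcup_jC_j$ is closed.

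Given $x\in\Xc$, choose $T\ge0$ and a smooth compactly supported $\beta\ge0$ with $\beta(x)>0$ and $\varphi_T(\supp\beta)\subseteq C$. The function $U_x=\int_0^T\beta\circ\varphi_{-t}\,dt$ is smooth, nonnegative, and compactly supported, and:
\begin{equation*}
L_XU_x=\beta-\beta\circ\varphi_{-T}.
\end{equation*}
The last term vanishes outside $C$. Select countably many such pairs $(\beta_k,U_k)$ so that the sets $\{\beta_k>0\}$ cover $\Xc$.

The feasible triples form an open set and $C\subseteq G$ is closed. A partition of unity therefore gives a continuous $e'$, with $0<e'\le e$, such that $h_0-U$ is feasible on $C$ whenever $|U|+\|dU\|\le e'$. Choose $c_k>0$ so small that $c_kU_k$ has $C^k$ norm at most $2^{-k}$ and $c_k(U_k+\|dU_k\|)\le2^{-k}e'$. Then $U=\sum_{k\ge1}c_kU_k$ is smooth, $0\le U\le e$, and $h_0-U$ is feasible on $C$. Outside $C$ we have:
\begin{equation*}
L_X(h_0-U)\le-\textstyle\sum_kc_k\beta_k<0,
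\end{equation*}
so $h_0-U$ is feasible there too.
\end{proof}

\section{Backstepping without Virtual Controllers}

We now apply Lemma~\ref{lem:repair} to \eqref{eq:cascade}. Our only hypothesis on the top layer is the following.

\begin{assumption}[Pointwise feasibility]\label{as:point}
For every $z\in Z$ there is an $\eta\in M$ such that $h_z$ is feasible at $(z,\eta)$.
\end{assumption}

This holds in both settings of \cite{COA26}, with $\eta=\eta_*(z)$. It can often be checked without designing any controller.

\begin{lemma}\label{lem:hull}
Let $h_z$ be an OD-ISSf-CBF for a system of the form \eqref{eq:sys} on $Z$ with inputs $(u',v)\in\Uc'\times\R^r$. Let the top layer be obtained by substituting $v=\phi(z,\eta)+\psi(z,\eta)u''$, with $u''\in\Uc''$. Then Assumption~\ref{as:point} holds if, for every $z$:
\begin{equation}\label{eq:hull}
\conv\{\phi(z,\eta)+\psi(z,\eta)u''\mid\eta\in M,\ u''\in\Uc''\}=\R^r .
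\end{equation}
\end{lemma}
\begin{proof}
Let $h_z(z)\le0$, and fix $u'$ such that $\rho_{h_z}>0$ for some $v$. The values of $v$ with $\rho_{h_z}\le0$ form a proper convex subset of $\R^r$. By \eqref{eq:hull}, some attainable $v$ lies outside it.
\end{proof}

For a DRD system, \eqref{eq:hull} says only that the columns of the matrices $\psi(\eta)$, $\eta\in M$, together span $\R^r$.

The barrier we seek must also confine $\eta$. Otherwise $h_z-\exp(\eta)$ would be a solution for $\dot\eta=u_\eta\in\R$, although its controller could drive $\eta$ to $-\infty$ in finite time.

\begin{definition}
A continuous $V:Z\times M\to[0,\infty)$ is \emph{coercive} if $\{(z,\eta)\mid z\in C,\ V(z,\eta)\le c\}$ is compact for all compact $C\subseteq Z$ and all $c$. A \emph{lift} of $h_z$ is an OD-ISSf-CBF $h=h_z-V$ on $Z\times M$ with $V\ge0$ smooth and coercive.
\end{definition}

Since $h\le h_z$, the lower bound \eqref{eq:issf} for a lift applies to $h_z(z(t))$. If $h_z$ has compact superlevel sets, so does $h$.

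\subsection{Fully Actuated Layers}

When $g_\eta$ has full row rank, every vector field tangent to the fibers $\{z\}\times M$ is free. We intercept all orbits of such a field by disjoint transversal discs, as Wilson did \cite{Wilson66}, and move the discs into the feasible set by a diffeomorphism that depends on $z$. Diffeomorphisms are used in a similar way to spread orbits in \cite{Fathi77} and to move critical points of attitude potentials in \cite{Mayhew11}.

\begin{theorem}\label{thm:static}
Consider \eqref{eq:cascade} under Assumption~\ref{as:point}. Suppose that $M$ has finite type, $\chi(M)=0$, and $g_\eta$ has full row rank everywhere. Then, for every compact $K\subseteq M$ and continuous $e:Z\to(0,\infty)$, there is a lift $h$ with:
\begin{equation}\label{eq:lossless}
h_z(z)-e(z)\le h(z,\eta)\le h_z(z),\quad\forall(z,\eta)\in Z\times K .
\end{equation}
\end{theorem}

\begin{proof}
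If $n=1$, then $M$ is a circle, and Lemma~\ref{lem:repair} applies to $h_0=h_z$ and $X=\partial/\partial\eta$. Assume from now on that $n\ge2$.

\emph{Step 1: A reference field.} By (G1), $\bar M$ carries a nowhere vanishing, outward pointing field $X_0$. Let $s\ge0$ be a collar coordinate vanishing on $\partial\bar M$, and take $s_0>0$ so small that $L_{X_0}s<0$ for $s\le s_0$. Choose a smooth $\zeta$ on $(0,\infty)$ with $\zeta=0$ on $[s_0,\infty)$, $\zeta'<0$ on $(0,s_0)$, and $\zeta(s)\to\infty$ as $s\to0$. Define $W_0:M\to[0,\infty)$ by:
\begin{equation}\label{eq:collar}
W_0=\zeta(s)\ \text{on the collar},\qquad W_0=0\ \text{elsewhere}.
\end{equation}
If $\partial\bar M=\emptyset$, then $W_0=0$. The sublevel sets of $W_0$ are compact, and $L_{X_0}W_0>0$ outside $M_0=\{W_0=0\}$.

\emph{Step 2: Targets.} By Assumption~\ref{as:point} and openness, the closed set $\{h_z\le0\}\subseteq Z$ has a countable, locally finite cover by nonempty, relatively compact open sets $Z_i$ such that $h_z$ is feasible on $Z_i\times O_i$ for some nonempty open $O_i\subseteq M$. Each $Z_i$ meets only finitely many others. Choose smooth $\sigma_i:Z\to[0,1]$, supported in $Z_i$, such that the sets $\{\sigma_i=1\}$ still cover $\{h_z\le0\}$.

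\emph{Step 3: Discs.} We construct, for each $i$, a finite family of closed discs transverse to $X_0$ that meets every forward orbit starting in $M_0$. All discs of all families will be pairwise disjoint.

Take finitely many flow boxes with coordinates $(t,y)\in(-r,r)\times\R^{n-1}$ and $X_0=\partial/\partial t$, whose parts $\{t<0,\ \|y\|<1\}$ cover $M_0$. Treat the indices $i$ in order and, for each $i$, the boxes in order. At any stage only finitely many discs have been chosen. They are transverse to $X_0$, so each segment $(0,r)\times\{y\}$ has a point outside their compact union. Hence there are an open interval $I_y\subseteq(0,r)$ and a closed ball $b_y$ centered at $y$ such that $I_y\times b_y$ misses them. Cover $\{\|y\|\le1\}$ by finitely many $b_y$, choose distinct $t_y\in I_y$, and add the discs $\{t_y\}\times b_y$ to family $i$. They meet every forward orbit that starts in $\{t<0,\ \|y\|<1\}$, as required.

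Enumerate all discs as $D_1,D_2,\dots$, and let $i(a)$ be the family of $D_a$. Each of the following sets is finite:
\begin{equation*}
J(a)=\{b\mid Z_{i(b)}\cap Z_{i(a)}\ne\emptyset\}.
\end{equation*}
Moreover, $b\in J(a)$ if and only if $a\in J(b)$.

\emph{Step 4: Moving the discs.} The union of the discs has measure zero, so we can choose distinct points $p_a\in O_{i(a)}$ outside it. Choose closed coordinate balls $B_a\subseteq O_{i(a)}$ about $p_a$ such that, for every $a$, the sets $D_b$ and $B_b$, $b\in J(a)$, are all pairwise disjoint. This imposes only finitely many upper bounds on each radius. The open set:
\begin{equation*}
M_a=M\setminus\textstyle\bigcup_{b\in J(a)\setminus\{a\}}(D_b\cup B_b)
\end{equation*}
contains $D_a$ and $B_a$. It is connected, because each removed set $A$ is compact and convex in a chart. Since $n\ge2$, such a set has arbitrarily small open neighborhoods $N$ with $N\setminus A$ connected, so paths can be rerouted around it.

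By (G2), a compactly supported isotopy of $M_a$ carries the center of $D_a$ to $p_a$, and hence carries a neighborhood of that center into $B_a$. The flow of a radial field, cut off inside $M_a$, contracts $D_a$ into this neighborhood. Composing the two, we obtain a smooth isotopy $\Psi^a_s$, $s\in[0,1]$, of $M$ that is supported in $M_a$, with $\Psi^a_0=\mathrm{id}$ and $\Psi^a_1(D_a)\subseteq B_a$.

Let $\Phi_z$ be the composition of the maps $\Psi^a_{\sigma_{i(a)}(z)}$, ordered by $a$. Locally in $z$, all but finitely many factors are the identity. Thus $(z,\eta)\mapsto(z,\Phi_z(\eta))$ is a diffeomorphism. If $\sigma_{i(a)}(z)=1$, every nontrivial factor with index $b\ne a$ has $a\in J(b)$, and so fixes $D_a\cup B_a$ pointwise. Therefore:
\begin{equation}\label{eq:moved}
\sigma_{i(a)}(z)=1\implies\Phi_z(D_a)\subseteq B_a\subseteq O_{i(a)} .
\end{equation}

\emph{Step 5: The lift.} Define:
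\begin{equation*}
X(z,\cdot)=(0,(\Phi_z)_*X_0),\quad V_0(z,\eta)=\lambda(z)W_0(\Phi_z^{-1}(\eta)),
\end{equation*}
where $\lambda>0$ is smooth and so small that $V_0\le e/2$ on $Z\times K$. The field $X$ is free by the rank hypothesis, and $V_0$ is coercive. Put $h_0=h_z-V_0$. Where $V_0>0$, we have $L_Xh_0<0$, so $h_0$ is feasible. Where $V_0=0$, we also have $dV_0=0$. There $h_0$ has the same value and differential as $h_z$, and $L_Xh_0=0$.

A forward orbit of $X$ has the form $(z,\Phi_z(\eta(t)))$, where $\eta(t)$ is a forward orbit of $X_0$. If $\eta(t)\notin M_0$ for some $t$, then $h_0$ is feasible at that time. Otherwise $V_0=0$ along the whole orbit. If $h_z(z)>0$, all its points are feasible. If $h_z(z)\le0$, pick $i$ with $\sigma_i(z)=1$. Then $\eta(t)$ meets a disc of family $i$, and by \eqref{eq:moved} the orbit meets $Z_i\times O_i$, where $h_z$, and hence $h_0$, is feasible.

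Lemma~\ref{lem:repair} now gives $U$ with $0\le U\le e/2$, and $h=h_z-V_0-U$ is the desired lift.
\end{proof}

For $M=\Sone$ or $SO(3)$ we may take $K=M$. The safe set $\{h\ge0\}$ then contains \emph{every} orientation over each $z$ with $h_z(z)\ge e(z)$. Although $\chi(\R^n)=1$, Euclidean layers are covered as follows.

\begin{corollary}\label{cor:Rn}
Let $M=\R^n$ with $n\ge2$, let $g_\eta$ have full row rank, and let Assumption~\ref{as:point} hold. Let $K$ and $e$ be as in Theorem~\ref{thm:static}, and let $L$ be an affine subspace of codimension two that misses $K$. Then there is a lift on $Z\times(\R^n\setminus L)$ satisfying \eqref{eq:lossless}.
\end{corollary}
\begin{proof}
The manifold $\R^n\setminus L\cong\Sone\times\R^{n-1}$ has finite type and zero Euler characteristic.
\end{proof}

\subsection{Underactuated Layers}

To dispense with full row rank and with the condition on $\chi$, we give the controller a \emph{phase}:
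\begin{equation}\label{eq:phase}
\dot\tau=u_\tau,\qquad\tau\in\Sone=\R/\mathbb{Z},\quad u_\tau\in\R .
\end{equation}
A \emph{dynamic lift} is a lift for \eqref{eq:cascade} and \eqref{eq:phase}, with bottom state $(\eta,\tau)\in M\times\Sone$. The phase is internal to the controller, so it can always be initialized at zero.

A \emph{penalty} is a smooth coercive $W:Z\times M\to[0,\infty)$ with $\partial W/\partial\eta\ne0$ wherever $W>0$. The quadratic term in \eqref{eq:old} is a penalty. If $M$ has finite type, so is \eqref{eq:collar}, and it vanishes on any prescribed compact set once $s_0$ is small enough. The proof below uses motions that retrace their steps, an idea from Coron's return method \cite{Coron92}.

\begin{theorem}\label{thm:dynamic}
Consider \eqref{eq:cascade} under Assumption~\ref{as:point}. Let $W$ be a penalty, and suppose that the LARC holds on $E=\{h_z-W\le0\}$. Then, for every continuous $e:Z\to(0,\infty)$, there is a dynamic lift $h=h_z-V$ with:
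\begin{equation}\label{eq:dynbound}
W(z,\eta)\le V(z,\eta,0)\le W(z,\eta)+e(z)
\end{equation}
on $Z\times M$. If $M$ is compact and $W=0$, then $V\le e$ for all phases, and the LARC may be replaced by density in $M$ of all reachable sets at each $z$ with $h_z(z)\le0$.
\end{theorem}

\begin{proof}
Write $x=(z,\eta)$ and fix complete Riemannian metrics on $Z$ and $M$. A \emph{maneuver} is a finite composition $P$ of time-one maps of fields $\beta\cdot(0,g_\eta c)$, where $c\in\R^{m_2}$ and $\beta$ is a smooth compactly supported function on $Z\times M$. These fields are free and preserve $z$. The \emph{support} of $P$ is the union of their supports. Define:
\begin{equation*}
\begin{aligned}
h_P&=h_z-W\circ P^{-1},\\
N_P&=\{x\mid h_P\text{ is feasible at }P(x)\}.
\end{aligned}
\end{equation*}
Each $N_P$ is open. We first show that these sets cover $E$.

\emph{Step 1: Points $x\in E$ with $W(x)=0$.} Here $h_z(z)\le0$, so $\{z\}\times M\subseteq E$. The set of $\eta'$ such that $h_z$ is feasible at $(z,\eta')$ is open and nonempty. By (G3), or by the density hypothesis, some such $\eta'$ is reachable from $\eta$. Taking $\beta=1$ along the steering path gives a maneuver $P$ with $P(x)=(z,\eta')$, whose support lies over the unit ball about $z$. Since $W(x)=0$ and $dW(x)=0$, the functions $h_P$ and $h_z$ have the same value and differential at $P(x)$. Thus $x\in N_P$.

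\emph{Step 2: Points $x\in E$ with $W(x)>0$.} Take $\beta$ equal to one near $x$ and supported in the unit ball about $x$. Let $Y_1,\dots,Y_{m_2}$ be the columns of $\beta\cdot(0,g_\eta)$, and let $\Gamma$ be the group of maneuvers generated by their flows. Let $\mathcal A$ be the linear space of smooth vector fields $Y$ such that:
\begin{equation*}
dW(x)\,(P^*Y)(x)=0,\qquad\forall P\in\Gamma,
\end{equation*}
where $(P^*Y)(x)=dP(x)^{-1}Y(P(x))$. Replacing $P$ by $\exp(tY_j)\circ P$ and differentiating at $t=0$ shows that $Y\in\mathcal A$ implies $[Y_j,Y]\in\mathcal A$. If all $Y_j$ belonged to $\mathcal A$, so would all their iterated brackets. Taking $P=\mathrm{id}$, the LARC would then give $\partial W/\partial\eta=0$ at $x$, which is false. Hence, for some $j$ and some $P\in\Gamma$:
\begin{equation*}
L_{Y_j}h_P(P(x))=-dW(x)\,(P^*Y_j)(x)\ne0,
\end{equation*}
and so $x\in N_P$.

\emph{Step 3: A locally finite selection.} By coercivity, the part of $E\cap\{W=0\}$ over any compact subset of $Z$ is compact. We can thus cover $E\cap\{W=0\}$ by sets $N_P$ from Step~1, using only finitely many base points $x$ over each bounded subset of $Z$. The uncovered part of $E$ is closed and lies in $\{W>0\}$. Cover it by sets $N_P$ from Step~2, using only finitely many base points in each bounded subset of $Z\times M$. This gives countably many maneuvers $P_k$ whose supports form a locally finite family, with $E\subseteq\bigcup_kN_{P_k}$.

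\emph{Step 4: A loop through all maneuvers.} Choose pairwise disjoint closed intervals $I_k\subset(0,1)$ of positive length. If $P_k=\exp(Y_{k,l})\circ\dots\circ\exp(Y_{k,1})$, split $I_k$ into $2l$ equal parts. On these parts, let $Y_\tau$ be successively:
\begin{equation*}
Y_{k,1},\ \dots,\ Y_{k,l},\ -Y_{k,l},\ \dots,\ -Y_{k,1},
\end{equation*}
each multiplied by a smooth function of $\tau$ that has unit integral and is supported in the interior of its part. For $\tau\in I_k$, let $\Phi_\tau$ be the flow of this time-dependent field from the left endpoint of $I_k$. It equals $P_k$ at the midpoint $\tau_k$ and the identity near both endpoints. For all other $\tau$, put $Y_\tau=0$ and $\Phi_\tau=\mathrm{id}$.

Every $x$ has a neighborhood that meets only finitely many supports. Hence $Y_\tau(x)$, $\Phi_\tau(x)$, and $\Phi_\tau^{-1}(x)$ are smooth on $Z\times M\times\Sone$. The field $X=\partial/\partial\tau+Y_\tau$ is free, and its orbits are the loops $\tau\mapsto(\Phi_\tau(x),\tau)$.

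\emph{Step 5: The lift.} Put $V_0(x,\tau)=W(\Phi_\tau^{-1}(x))$ and $h_0=h_z-V_0$. Then $L_Xh_0=0$. The function $V_0$ is coercive because $(x,\tau)\mapsto(\Phi_\tau(x),\tau)$ is a diffeomorphism that preserves $z$. Consider the loop through $(x,0)$. If $x\notin E$, then $h_0(x,0)>0$. Otherwise $x\in N_{P_k}$ for some $k$. Since $h_0(\cdot,\tau_k)=h_{P_k}$, taking $u_\tau=0$ shows that $h_0$ is feasible at the point $(P_k(x),\tau_k)$ of the loop.

Lemma~\ref{lem:repair} gives $U$ with $0\le U\le e$, and we set $V=V_0+U$. The bound \eqref{eq:dynbound} follows from $\Phi_0=\mathrm{id}$. If $W=0$, then Step~2 is not needed and $V=U$, which proves the last claim.
\end{proof}

\begin{remark}
Let $W$ be the quadratic term in \eqref{eq:old}. Then $E$ is the set on which \cite[Thm.~2]{COA26} requires full row rank, so the hypotheses of each of \cite[Thms.~2, 3]{COA26} imply those of Theorem~\ref{thm:dynamic}. Under those stronger hypotheses, $h_z-W$ is already feasible everywhere, and no maneuver, correction, or phase is needed. Under ours, \eqref{eq:dynbound} recovers \eqref{eq:old} at phase zero to any accuracy, for an \emph{arbitrary} smooth $\eta_*$.
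\end{remark}

\subsection{Multi-Layer Systems}

Consider $N$ layers with states $x_i\in M_i$, and write $x_{1:i}=(x_1,\dots,x_i)$:
\begin{equation}\label{eq:multi}
\begin{aligned}
\dot x_i&=f_i(x_{1:i})+g_i(x_{1:i})v_i+w_i(x_{1:i})d,\\
v_i&=\phi_i(x_{1:i+1})+\psi_i(x_{1:i+1})u_i,\qquad i<N .
\end{aligned}
\end{equation}
All maps are smooth, $v_i\in\R^{r_i}$, each $u_i$ lies in a nonempty convex set $\Uc_i$, and $v_N$ is an unconstrained input. A strict-feedback coupling is $v_i=x_{i+1}$, and a DRD coupling is $v_i=\psi_i(x_{i+1})u_i$. Non-affine couplings such as $v_i=x_{i+1}\sin x_{i+1}$, which has no continuous right inverse, are also allowed.

\begin{theorem}\label{thm:multi}
Let $h_1$ be an OD-ISSf-CBF on $M_1$ for the first layer of \eqref{eq:multi}, with $v_1$ as an unconstrained input. Suppose that:
\begin{enumerate}
\item for $i\ge2$, $M_i$ has finite type and $g_i$ satisfies the LARC in $x_i$ everywhere;
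\item for $i<N$ and every $x_{1:i}$, the values of $v_i$ attained with $x_{i+1}\in M_{i+1}$ and $u_i\in\Uc_i$ have convex hull $\R^{r_i}$.
\end{enumerate}
Let $K\subseteq M_2\times\dots\times M_N$ be compact and let $e:M_1\to(0,\infty)$ be continuous. Then \eqref{eq:multi}, with at most one phase for each layer $i\ge2$, has an OD-ISSf-CBF $h=h_1-V$ on its entire state space. The function $V\ge0$ is smooth and coercive over $M_1$, and $V\le e$ on $M_1\times K$ when all phases are zero.

Layer $i$ needs no phase if $g_i$ has full row rank everywhere and either $\chi(M_i)=0$, or $M_i=\R^{r_{i-1}}$ and $v_{i-1}=x_i$.
\end{theorem}

\begin{proof}
Let $K_i$ be the projection of $K$ to $M_i$. Let $\Sigma_i$ consist of the first $i$ layers and their phases, with $v_i$ as an unconstrained input. Suppose that $h_{i-1}$ is an OD-ISSf-CBF for $\Sigma_{i-1}$, whose state we call $z$. Appending layer $i$ gives a cascade \eqref{eq:cascade} with $\eta=x_i$ and $u_\eta=v_i$. By Lemma~\ref{lem:hull}, $h_{i-1}$ satisfies Assumption~\ref{as:point}.

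We claim that $h_{i-1}$ has a lift or dynamic lift $h_i=h_{i-1}-V_i$ with $V_i\le e/N$ when $x_i\in K_i$ and the new phase, if any, is zero. In general this follows from Theorem~\ref{thm:dynamic}, with a penalty \eqref{eq:collar} that vanishes on $K_i$. If $g_i$ has full row rank and $\chi(M_i)=0$, it follows from Theorem~\ref{thm:static} without a phase.

If $g_i$ has full row rank and $v_{i-1}=x_i$, we argue as in \cite[Thm.~2]{COA26}. Let $k(z)$ be the $v_{i-1}$ component of the controller that Proposition~\ref{prop:issf} gives for $\Sigma_{i-1}$. Put $V_i=\lambda(z)\|x_i-k(z)\|^2$, with $\lambda>0$ smooth and small enough. Where $x_i\ne k(z)$, we have $L_{g_i}h_i\ne0$. Where $x_i=k(z)$, the function $h_i$ has the value and differential of $h_{i-1}$, which is feasible there. This proves the claim.

By induction, $h=h_N$ is an OD-ISSf-CBF, and $V=V_2+\dots+V_N$ obeys the stated bound. If $x_1$ lies in a compact set and $V\le c$, then coercivity of $V_2,\dots,V_N$ confines each further layer in turn to a compact set. Hence $V$ is coercive.
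\end{proof}

\subsection{Necessity of the Hypotheses}

We close this section with three converses. The first is an instance of the equilibrium obstruction of \cite{Kvalheim22,deSa26a}.

\begin{theorem}\label{thm:necessity}
\emph{(a)} Let $M$ have finite type with $\chi(M)\ne0$. There are a DRD top layer on $\R^2$ and a function $h_z$ that satisfy Assumption~\ref{as:point} but admit no lift, for any bottom layer on $M$.

\emph{(b)} Let $M$ be compact, and let the bottom layer $\dot\eta=g_\eta(\eta)u_\eta$ have a reachable set that is not dense. There are a top layer and a function $h_z$ that satisfy Assumption~\ref{as:point} but admit no lift and no dynamic lift.

\emph{(c)} Let $M$ and $\Uc_z$ be compact. Suppose that, for every constant $e>0$, there is a lift or dynamic lift of $h_z$ with $V\le e$ everywhere. Then $\max_{\eta,u_z}\rho_{h_z}\ge0$ at every $z$ with $h_z(z)<0$.
\end{theorem}

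\begin{proof}
(a) Take a smooth nonconstant $q:M\to\R$ and set:
\begin{equation*}
\dot z=\begin{bmatrix}0\\1\end{bmatrix}+\begin{bmatrix}1\\q(\eta)\end{bmatrix}u_z,\quad u_z\in\R,\quad h_z=1-\|z\|^2 .
\end{equation*}
If $z\ne0$, then $z_1+z_2q(\eta)\ne0$ for some $\eta$, so Assumption~\ref{as:point} holds. Note that $\dot z$ never vanishes. A lift $h$ would be smooth with compact superlevel sets. By Proposition~\ref{prop:issf}, the closed-loop field $F=f+gk$ would satisfy $L_Fh>0$ on $\{h\le0\}$. Thus $h$ has no critical points there, and $S=\{h\ge0\}$ is a compact manifold with boundary. Following $\nabla h/\|\nabla h\|^2$ up to level zero gives a deformation retraction of $\R^2\times M$ onto $S$, so $\chi(S)=\chi(M)\ne0$. But $-F$ vanishes nowhere and points out of $S$, contradicting (G1).

A lift is also a dynamic lift that does not depend on $\tau$, so it suffices to consider dynamic lifts in (b) and (c).

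(b) Let $O\ne M$ be the closure of the set reachable from some $\eta_0$. Choose a smooth $\psi\not\equiv0$ that vanishes on $O$. The layer $\dot z=1+\psi(\eta)u_z$, with $z,u_z\in\R$ and $h_z=1-z^2$, satisfies Assumption~\ref{as:point}. A dynamic lift would have compact superlevel sets, so by Proposition~\ref{prop:issf} all closed-loop solutions would be bounded and defined for all $t\ge0$. If $\eta(0)=\eta_0$, approximating the input by piecewise constant ones shows that $\eta(t)\in O$ for all $t$. Then $\dot z=1$ for all $t$, a contradiction.

(c) Let $h_z(z_0)<0$, and let $B$ be a closed coordinate ball about $z_0$ on which $h_z<0$. Take dynamic lifts $h_k=h_z-V_k$ with $V_k\le1/k$. Let $(z_k,\eta_k,\tau_k)$ minimize $V_k+\|z-z_0\|^2$ over $B\times M\times\Sone$. Then $\|z_k-z_0\|^2\le1/k$, so $z_k\in\Int B$ for large $k$. At the minimizer, the derivatives of $V_k$ in $\eta$ and $\tau$ vanish, and $\partial V_k/\partial z=-2(z_k-z_0)^\top\to0$. Since $h_k<0$ there, feasibility gives an input with $\rho_{h_k}>0$, and this quantity does not involve $u_\eta$ or $u_\tau$. Passing to a convergent subsequence in $M\times\Uc_z$ proves the claim.
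\end{proof}

Consequently, a fully actuated layer on a manifold of finite type admits lifts for all top layers satisfying Assumption~\ref{as:point} \emph{if and only if} $\chi(M)=0$. In particular, neither the subspace $L$ in Corollary~\ref{cor:Rn} nor the phase in Theorem~\ref{thm:dynamic} can be dropped in general. Likewise, a layer $\dot\eta=g_\eta(\eta)u_\eta$ on a compact manifold admits dynamic lifts for all such top layers \emph{if and only if} all its reachable sets are dense.

\section{Examples}\label{sec:examples}

\noindent\textbf{Unicycle:}
Let $z\in\R^2$, let $\eta$ be the heading angle, and put $\psi(\eta)=(\cos\eta,\sin\eta)$. Consider a vehicle that cannot reverse:
\begin{equation*}
\dot z=\psi(\eta)u_z+w_zd,\qquad\dot\eta=u_\eta+w_\eta d,\qquad u_z\ge0,
\end{equation*}
with the constraint $h_z=1-\|z\|^2$. No alignment map exists, even if reversing is allowed. Indeed, a safe virtual controller $k_v$ points strictly inward on the unit circle, so its winding number there is one. If it were parallel to $\psi(\eta_d(k_v(z)))$, a unit vector field that is continuous on the whole disc, its winding number would be zero. Hence \cite[Thm.~3]{COA26} does not apply. (A unicycle that can reverse is treated in \cite{Bahati25} by a separate argument for the antipodal heading.)

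Lemma~\ref{lem:hull} and Theorem~\ref{thm:static} do apply, and here a lift can be written down. Put $a=z^\top\psi(\eta)$, $b=z^\top\psi'(\eta)$, and $r=\sqrt{1+2\|z\|^2}$. For $0<\lambda\le1/4$, define:
\begin{equation}\label{eq:unicycle}
h=1-\|z\|^2-\lambda(1+Q),\qquad Q=\frac{b}{r+a}.
\end{equation}
We have $\partial Q/\partial\eta=-(ar+\|z\|^2)/(r+a)^2$, so steering loses authority only where $a=-\|z\|^2/r$. At those headings $Q^2=\|z\|^2/(1+\|z\|^2)$, which shows that $|Q|<1$ everywhere. If in addition $h\le0$, then $\|z\|^2\ge1/2$, and the coefficient of $u_z$ in $\dot h$ is:
\begin{equation*}
\frac{\partial h}{\partial z}\psi=\frac{2\|z\|^2}{r}+\frac{\lambda b}{(1+\|z\|^2)^2}\ge\frac1{\sqrt2}-\frac18>0 .
\end{equation*}
Thus \eqref{eq:unicycle} is an OD-ISSf-CBF for all $\alpha,\theta,\varepsilon$ and all smooth $w_z,w_\eta$. Its safe set contains every heading at every position with $\|z\|^2\le1-2\lambda$.

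The top layer need not have an input at all. Fix the speed at $u_z=1$, let $w_z=I$, and take the obstacle constraint $h_z=\|z\|-1$ on $Z=\R^2\setminus\{0\}$. If $1+\theta\alpha(-1)\ge1/\varepsilon$, the heading that points directly away from the origin verifies Assumption~\ref{as:point}, and Theorem~\ref{thm:static} again gives a lift.

\smallskip
\noindent\textbf{Quadrotor:}
Consider the rigid-body model:
\begin{equation*}
\begin{aligned}
\dot p&=\nu+w_1d,& m\dot\nu&=-mg_0e_3+TRe_3+w_2d,\\
\dot R&=R\hat\Omega+w_3d,& J\dot\Omega&=-\Omega\times J\Omega+u_\Omega+w_4d,
\end{aligned}
\end{equation*}
with attitude $R\in SO(3)$, thrust $T\ge0$, torque $u_\Omega\in\R^3$, and disturbance matrices that are triangular as in \eqref{eq:multi}. Let $h_1(p)$ be $C^1$, with $\nabla h_1\ne0$ wherever $h_1\le0$. It is then an OD-ISSf-CBF for the position layer. The layers $\nu$, $R$, and $\Omega$ are fully actuated by their respective $v_i$. The states $\nu$ and $\Omega$ enter through strict-feedback couplings, the vectors $TRe_3$ fill $\R^3$, and $\chi(SO(3))=0$.

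Theorem~\ref{thm:multi} therefore needs no phase. For any constants $e,c>0$, it gives an OD-ISSf-CBF $h\le h_1$ on the entire state space whose safe set contains:
\begin{equation*}
\{h_1(p)\ge e,\ \|\nu\|\le c,\ R\in SO(3),\ \|\Omega\|\le c\}.
\end{equation*}
Inverted attitudes are included, and no nonvanishing virtual force is assumed. If the attitude is instead driven directly by only two body rates, full row rank fails but the LARC holds, and one phase suffices.

\section{Conclusions}

We showed that ISSf backstepping can proceed from pointwise feasibility of the top layer. For fully actuated bottom layers of finite type, this succeeds for every top layer exactly when the Euler characteristic vanishes. One phase removes that obstruction and reduces full actuation to the LARC, and the construction can be iterated through mixed cascades. The general barriers are built from partitions of unity rather than given in closed form, and a small tolerance $e$ can demand large inputs. Bounds on the bottom-layer input, and lifts without a phase for underactuated layers, are not addressed here.

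\end{document}
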